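\documentclass[letterpaper,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\stab}{\mathrm{Stab}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the Gap Between Noisy Pairs and\\ Independent Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DNFs can be learned in quasi-polynomial time from independent uniform examples, and in polynomial time from the correlated pairs of the Noise Sensitivity model [Bshouty et al., 2005]. We ask how much such pairs can save for an arbitrary class of functions. We first show that any second-order statistical query of tolerance $\tau$, in the sense of [Roch, 2006], can be answered from independent examples in time $n^{O(\log(1/\tau))}$ when the noise rate is constant. So the speedup known for DNFs is the largest available to a statistical algorithm. More generally, any test that uses $m$ noisy pairs can be carried out with $n^{O(\log m)}$ independent examples. Both exponents have the right order. For unrestricted learning algorithms the answer is very different. Assuming subexponentially secure obfuscation and injective pseudorandom generators, we give a class that is learnable in polynomial time from noisy pairs but takes exponential time from independent examples. For this class, waiting for close pairs to occur by chance is essentially optimal.
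\end{abstract}

\section{Introduction}

Correlations between examples can make learning easier. From independent uniform examples, polynomial-size DNFs are learnable in time $n^{O(\log n)}$~\cite{Ve90}, and no statistical query (SQ) algorithm does better~\cite{BF+94}. Bshouty et al.~\cite{BM+05} achieved polynomial time when the examples follow a random walk, and even in the weaker Noise Sensitivity model, where each example comes with one noisy copy. Roch~\cite{Ro06} extended this to unions of rectangles. He noted that the algorithm of~\cite{BM+05} needs only expectations over pairs, which he called second-order SQs, and proved that such queries cannot learn parities at noise rate $\omega(\log n)/n$. Further algorithms for random walks appear in~\cite{AM08,JW14,CMM26}.

These results concern particular classes, and less is known about the models themselves. Elbaz et al.~\cite{EL+07} used one-way functions to separate independent examples from the Random Walk model, in which consecutive points are neighbors. In the other direction, Blum, Kalai and Wasserman~\cite{BKW03} and Feldman and Ghazi~\cite{FG17} simulated SQs on tuples by ordinary SQs, but the points of a tuple must be independent. Fischer, Lachish and Vasudev~\cite{FLV15} simulated testers that read a constant number of arbitrarily correlated points, but their bound on the number of examples is a fixed power of the domain size $2^n$.

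We ask for the largest advantage that noisy pairs can have over independent examples. The answer depends on what is being measured. Take the Boolean cube and a constant noise rate.

For SQ algorithms, the advantage is exactly quasi-polynomial. Time $T$ with second-order queries becomes time $n^{O(\log T)}$ with ordinary ones. This holds for every class, so every sufficiently strong SQ lower bound transfers to the Noise Sensitivity model. The negative result of~\cite{Ro06}, with its sharp noise threshold, is a special case.

For the number of examples in testing and estimation, the advantage is again quasi-polynomial, now with no restriction on the algorithm. The same holds for a polynomially long random walk whose labels are revealed $\Omega(n)$ steps apart.

For the running time of general learners, the advantage can be exponential under a cryptographic assumption. We determine the exact exponent of the number of independent examples that a time-bounded learner may need. We know of no earlier gap between these two models that is larger than quasi-polynomial.

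The difficulty in the first two results is that a sample of quasi-polynomial size contains no close pairs, while the query is a black box that may be meaningless on all other pairs. We apply the query along an unlabeled path of $O(\log n)$ noise steps, whose endpoints are almost independent. This produces ordinary SQs, and any function that agrees with the target on them also agrees with it on the original query. Passing from local to global correlation on graphs with few large eigenvalues is an idea from~\cite{ABS10,BRS11}. We also use a hybrid argument as in~\cite{BKW03,FG17} and the boosting procedure of~\cite{TTV09,Fe12}.

Section~\ref{sec:prelim} fixes notation. The simulation is given in Section~\ref{sec:sim} and shown to be tight in Section~\ref{sec:low}. Section~\ref{sec:gap} treats general learners.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning Models}

Let $b\geq 2$ and $[b]=\{0,\ldots,b-1\}$. The target is a function $f:[b]^n\to\{1,-1\}$. An algorithm $(\delta,\eps)$-learns a class if, for each $f$ in the class, with probability at least $1-\delta$ it outputs a circuit that differs from $f$ on at most an $\eps$ fraction of the inputs. We use the names of~\cite{Ro06} for the models.

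The {\bf Uniform Query} (UQ) model supplies independent examples $\langle x,f(x)\rangle$ with $x$ uniform. We call these {\em uniform examples}. To {\em update} a coordinate is to replace it by a fresh uniform symbol. The {\bf Noise Sensitivity} (NS) model with parameter $0<\rho<1$ supplies independent tuples $\langle x,y,f(x),f(y),S\rangle$. Here $x$ is uniform, $S$ contains each coordinate independently with probability $1-\rho$, and $y$ is $x$ with the coordinates in $S$ updated. In the {\bf Random Walk} (RW) model, the first point is uniform and each step updates one uniformly chosen coordinate. In the {\bf Cyclic Random Walk} (CRW) model, the coordinates are updated in a fixed cyclic order.

A {\bf Statistical Query}~\cite{Ke98} of tolerance $\tau$ returns, to within $\tau$, the expectation of a $\pm1$-valued function of one example. It is {\em first-order} if the example is a UQ example and {\em second-order} if it is an NS example. This defines the models UQ-SQ and NS-SQ. An SQ algorithm has {\em complexity} $T$ if its running time, the time to evaluate each query, and the inverse tolerances are all at most $T$. Algorithms may be randomized, and may toss a coin of bias $\rho$ at unit cost. If $\phi$ takes values in $\{0,1,-1\}$, then it is the average of two $\pm1$-valued functions, so two first-order queries estimate $\expec[\phi f]$.

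\subsection{Fourier Analysis}

For real functions on $[b]^n$, let $\langle f,g\rangle=\expec[f(x)g(x)]$ with $x$ uniform, and $\|f\|^2=\langle f,f\rangle$. The operator $P_S$ averages over the coordinates in $S$. It is an orthogonal projection.

For $a\in[b]^n$, let $\chi_a(x)=\exp(2\pi\mathrm{i}\sum_i a_ix_i/b)$, and let $|a|$ be the number of nonzero entries of $a$. The $\chi_a$ are orthonormal, and an NS pair satisfies $\expec[\chi_a(x-y)]=\rho^{|a|}$. The number of $a$ with $|a|\leq d$ is
\[
D(d)=\sum_{i\leq d}\binom{n}{i}(b-1)^i\leq (nb)^d .
\]
For $1\leq d\leq n$, the bound $\binom ni\geq\binom di(n/d)^i$ and the inequality of arithmetic and geometric means give
\begin{equation}\label{eq:D}
D(d)^2\geq\Big(1+(b-1)\frac nd\Big)^{2d}\geq\Big(\frac{nb^2}{d}\Big)^d\geq e^d .
\end{equation}

\section{Simulating Correlated Examples}\label{sec:sim}

In this section, we simulate queries on correlated points by first-order queries. We work in a setting that covers both noisy pairs and random walks.

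An {\em experiment} is a random tuple $X=(x^1,\ldots,x^m,\sigma)$, where the $x^i\in[b]^n$ are the points to be labeled and $\sigma$ is side information. Its law does not depend on the target. A {\em query} is a function $\Gamma(X,\ell)\in\{1,-1\}$, where $\ell\in\{1,-1\}^m$. For $g:[b]^n\to[-1,1]$, put
\[
V(g)=\expec[\Gamma(X,\ell)],
\]
where, given $X$, the labels $\ell_i$ are independent signs with means $g(x^i)$. For $g=f$ these are the true labels. Our goal is to estimate $V(f)$.

Call the experiment {\em $(\rho,k,\zeta)$-dispersed} if, for each $j$, its law is within total variation distance $\zeta$ of the law of a tuple $X_j(W,\xi,y)$ of the following form. The variables $W,\xi,y$ are independent, $y$ is uniform on $[b]^n$, and $\xi$ determines a set $S$ of coordinates. Moreover:
\begin{itemize}
\item[(a)] $\prob[S\cap I=\emptyset]\leq\rho^{|I|}$ for every set $I$ of coordinates;
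\item[(b)] the $j$-th point is $y$, and no other point depends on $y_S$;
\item[(c)] apart from $j$ and a fixed set of at most $k$ {\em near} indices, all points are functions of $W$ alone. We call these points {\em far}.
\end{itemize}
The side information may depend on all of $W,\xi,y$. In running times, we count as one step an evaluation of $\Gamma$ or $X_j$, or a draw of $X$, $W$ or $(\xi,S)$. In the next lemma, the draws and the maps $X_j$ take time polynomial in $L$ and the length of $X$.

\begin{lemma}\label{lem:disp}
(i) Any number of independent NS examples form a $(\rho,1,0)$-dispersed experiment.

(ii) Let $x^1,\ldots,x^m$ be the positions of the RW at fixed times $t_1<\cdots<t_m$ that are at least $cn$ apart, and let $\sigma$ be the whole unlabeled trajectory. For every integer $L\geq1$, this experiment is $(1-(1-e^{-c})^2,\,2L,\,2ne^{-cL})$-dispersed.
\end{lemma}
\begin{proof}
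(i) Given $S$, the two points of an NS example are exchangeable. So we may generate the $j$-th point first, as $y$. Let $\xi$ consist of $S$ and the fresh symbols of its partner, and let $W$ consist of the other examples.

(ii) Extend the walk to a stationary walk indexed by $\mathbb Z$, and extend the sequence $(t_i)$ in both directions with gaps $\lceil cn\rceil$. Let $W$ consist of two independent pieces of stationary walk, one for times up to $t_{j-L}$ and one for times from $t_{j+L}$ on. Only finite parts of them are needed. Let $\xi$ consist of the coordinates chosen at the steps in $(t_{j-L},t_{j+L}]$, together with a supply of fresh symbols.

Except with probability $2ne^{-cL}$, every coordinate is chosen both in $(t_{j-L},t_j]$ and in $(t_j,t_{j+L}]$. Suppose this happens. The updates of coordinate $i$ cut the interval $[t_{j-L},t_{j+L}]$ into runs, and the runs containing $t_{j-L}$, $t_j$ and $t_{j+L}$ are distinct. Give the first and last of these the values prescribed by $W$, give the middle one the value $y_i$, and give all other runs fresh symbols. Conditionally on the chosen coordinates, this is exactly the law of the walk. In the exceptional case, still let the $j$-th point be $y$ and take the points with index at distance at least $L$ from $j$ from $W$, and set everything else to zero. Then (c) holds.

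Let $S$ be the set of coordinates chosen both in $(t_{j-1},t_j]$ and in $(t_j,t_{j+1}]$. For $i\in S$, the run through $t_j$ contains no other labeled time, which gives (b). Each $i$ is in $S$ with probability at least $(1-e^{-c})^2$. Occupancy numbers of balls in bins are negatively associated, and this property is preserved under unions of independent families and under increasing functions of disjoint subfamilies~\cite{DR98}. Hence the indicators $\ind\{i\in S\}$ are negatively associated. It follows that $\prob[S\cap I=\emptyset]\leq\prod_{i\in I}\prob[i\notin S]$, which gives (a).
\end{proof}

Fix a dispersed experiment and a query. Let $\Delta_j(X,\ell)$ be half the difference between the values of $\Gamma(X,\ell)$ at $\ell_j=1$ and at $\ell_j=-1$. For fixed $j,W,\ell$, define
\[
B_\xi(y)=\Delta_j(X_j(W,\xi,y),\ell)\in\{0,1,-1\},\qquad
N_{j,W,\ell}(r)=\Big(\expec_\xi\|P_S(B_\xi r)\|^2\Big)^{1/2}.
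\]
These seminorms control the value of the query.

\begin{lemma}\label{lem:hyb}
Let $g:[b]^n\to[-1,1]$ and $r=(f-g)/2$. With $j$ uniform in $\{1,\ldots,m\}$,
\[
|V(f)-V(g)|\leq 4m\zeta+2^{k+1}m\;\expec_{j,W}\Big[\max_\ell N_{j,W,\ell}(r)\Big].
\]
\end{lemma}
\begin{proof}
Change the means of the labels from $g$ to $f$, one index at a time. The $j$-th change adds $2\expec[\Delta_j(X,\ell)r(x^j)]$ to the value, where $\ell_i$ has mean $f(x^i)$ for $i<j$ and $g(x^i)$ for $i>j$. Replacing $X$ by $X_j(W,\xi,y)$ alters this term by at most $4\zeta$.

Condition on $W$ and on the far labels. By (c), this does not affect the law of $(\xi,y)$. Let $p_{\nu,\xi}(y)\in[0,1]$ be the conditional probability that the near labels equal $\nu$, and let $B^\nu_\xi$ be the corresponding function $B_\xi$. By (b), $P_Sp_{\nu,\xi}=p_{\nu,\xi}$. So the conditional expectation of $\Delta_j\,r(y)$ is
\[
\sum_\nu\expec_\xi\langle p_{\nu,\xi},B^\nu_\xi r\rangle
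=\sum_\nu\expec_\xi\langle p_{\nu,\xi},P_S(B^\nu_\xi r)\rangle .
\]
There are at most $2^k$ terms. By Cauchy-Schwarz, each is at most $\max_\ell N_{j,W,\ell}(r)$ in absolute value. Now sum over $j$.
\end{proof}

The seminorm $N_{j,W,\ell}(r)$ still involves the values of $r$ at correlated points. The main step is to bound it by first-order statistics. Fix $j,W,\ell$ and an integer $t\geq1$. Let
\[
\omega=(z_0,\xi_1,\ldots,\xi_t,u_1,\ldots,u_t)
\]
have independent entries, where $z_0$ and the $u_l$ are uniform points and the $\xi_l$ are copies of $\xi$, with sets $S_l$. Let $R$ be the set of coordinates that lie in no $S_l$.

For $v\in[b]^n$, define a path $z_0(v)=z_0,z_1(v),\ldots,z_t(v)$. At step $l$, overwrite each coordinate $i\in S_l$: use $v_i$ if $l$ is the last index with $i\in S_l$, and use $(u_l)_i$ otherwise. Thus $z_t(v)$ equals $z_0$ on $R$ and equals $v$ elsewhere. The {\em feature} attached to $j,W,\ell,\omega$ is
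\[
\phi(v)=\ind\{v_R=(z_0)_R\}\prod_{l=1}^tB_{\xi_l}(z_{l-1}(v))\,B_{\xi_l}(z_l(v))\in\{0,1,-1\}.
\]
It can be evaluated with $4t$ calls to $\Gamma$ and no access to $f$.

\begin{lemma}\label{lem:feat}
For every $r:[b]^n\to[-1,1]$,
\[
N_{j,W,\ell}(r)^{4t}\leq\exp(nb^2\rho^t)\;\expec_\omega\big[\langle\phi,r\rangle^2\big].
\]
\end{lemma}
\begin{proof}
Regard $B_\xi$ as a multiplication operator and set $A=\expec_\xi[B_\xi P_SB_\xi]$. Then $A$ is positive semidefinite and $N_{j,W,\ell}(r)^2=\langle r,Ar\rangle$. Since $\|r\|\leq1$, Jensen's inequality in an eigenbasis of $A$ gives $\langle r,Ar\rangle^t\leq\langle r,A^tr\rangle$.

We have $(Ar)(z)=\expec[B_\xi(z)B_\xi(z')r(z')]$, where $z'$ is $z$ with the coordinates in $S$ updated. If $v$ is uniform and independent of $\omega$, then all symbols written along the path are independent and uniform. Therefore
\[
\langle r,A^tr\rangle=\expec_\omega\left[r(z_0)\,\expec_v\Big[r(z_t(v))\prod_{l=1}^tB_{\xi_l}(z_{l-1}(v))B_{\xi_l}(z_l(v))\Big]\right].
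\]
The expression inside $\expec_v$ does not depend on $v_R$. So we may condition on $v_R=(z_0)_R$, an event of probability $b^{-|R|}$ on which $z_t(v)=v$. The inner expectation is thus $b^{|R|}\langle\phi,r\rangle$. By Cauchy-Schwarz,
\[
\langle r,A^tr\rangle^2\leq\expec\big[b^{2|R|}\big]\,\expec_\omega\big[\langle\phi,r\rangle^2\big].
\]
Finally, by (a) and the independence of the $S_l$,
\[
\expec\big[b^{2|R|}\big]=\sum_I(b^2-1)^{|I|}\,\prob[I\subseteq R]\leq(1+b^2\rho^t)^n\leq\exp(nb^2\rho^t).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sim}
Let $0<\tau,\delta\leq1/2$, and consider a $(\rho,k,\frac{\tau}{16m})$-dispersed experiment with $m$ points. Put
\[
\theta=\frac{\tau}{2^{k+3}m},\qquad d=\left\lceil\frac{\ln(1/\theta)}{\ln(1/\rho)}\right\rceil,\qquad M=\frac{D(d)}{\theta}.
\]
For every query $\Gamma$ and every target $f$, one can estimate $V(f)$ to within $\tau$, with probability at least $1-\delta$, in $2^m\poly(M,\log(1/\delta))$ steps. The access to $f$ can be either first-order queries of tolerance $1/\poly(M)$, or $\poly(M,\log(1/\delta))$ uniform examples.
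\end{theorem}
\begin{proof}
Note that $m,n,b\leq M$. If $d>n$, then $M\geq b^n$, and we can recover the whole table of $f$ and estimate $V(f)$ by sampling. So assume $d\leq n$. Let $D=D(d)$ and
\[
t=\left\lceil\frac{\ln(nb^2/d)}{\ln(1/\rho)}\right\rceil,\qquad\beta=\theta^4D^{-10}\geq M^{-10}.
\]
By (\ref{eq:D}),
\[
\exp(nb^2\rho^t)\leq e^d\leq D^2,\qquad\theta^t\geq\theta\,(nb^2/d)^{-d}\geq\theta D^{-2}.
\]
In particular $t=O(\log M)$. Call $(j,W,\omega)$, with $j$ uniform, a {\em seed}. Each seed has $2^m$ features, one for each $\ell$.

Suppose that $g:[b]^n\to[-1,1]$ satisfies $|V(f)-V(g)|>\tau/2$, and let $r=(f-g)/2$. Lemma~\ref{lem:hyb} gives $\expec_{j,W}[\max_\ell N_{j,W,\ell}(r)]\geq\theta$. The law of $\omega$ does not depend on $\ell$. So Lemma~\ref{lem:feat} and Jensen's inequality give
\[
\expec_{j,W,\omega}\Big[\max_\ell\langle\phi,r\rangle^2\Big]
\geq D^{-2}\,\expec_{j,W}\Big[\max_\ell N_{j,W,\ell}(r)^{4t}\Big]
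\geq D^{-2}\theta^{4t}\geq\beta .
\]
The maximum on the left lies in $[0,1]$, so it is at least $\beta/2$ with probability at least $\beta/2$. Since $2\sqrt{\beta/2}\geq\beta$, a random seed satisfies
\begin{equation}\label{eq:detect}
\prob\big[\text{one of its features has }|\langle\phi,f-g\rangle|\geq\beta\big]\geq\beta/2 .
\end{equation}

The algorithm starts with $g=0$ and runs for at most $J=\lfloor4/\beta^2\rfloor+1$ rounds. In each round it draws $K=\lceil(2/\beta)\ln(3J/\delta)\rceil$ fresh seeds. For each of their features it estimates $\langle\phi,f\rangle$ and $\langle\phi,g\rangle$ to within $\beta/8$, the first by queries and the second by sampling. Suppose one of the resulting estimates of $\langle\phi,f-g\rangle$ has absolute value at least $3\beta/4$, and has sign $s$. Then the algorithm replaces $g$ by $g+s\beta\phi/2$, truncated to $[-1,1]$, and starts a new round. If there is no such feature, it stops, estimates $V(g)$ to within $\tau/2$ by sampling, and outputs the result.

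By Hoeffding's inequality, we can arrange that all estimates are accurate except with probability $2\delta/3$. When they are, each update has $s\langle\phi,f-g\rangle\geq\beta/2$. Truncation does not increase the distance to $f$, so $\|f-g\|^2$ drops by at least $\beta^2/2-\beta^2/4=\beta^2/4$. It starts at $1$, so the algorithm stops within $J$ rounds. The seeds of a round are independent of the current $g$. By (\ref{eq:detect}), the probability that the estimates are accurate and the algorithm stops with $|V(f)-V(g)|>\tau/2$ is at most $J(1-\beta/2)^K\leq\delta/3$. This proves correctness.

Evaluating $g$ takes at most $J$ feature evaluations, which gives the bound on the number of steps. If we have examples in place of queries, a single sample of size $O(\beta^{-2}(m+\log(JK/\delta)))$ serves all $2^mK$ features of a round.
\end{proof}

A second-order query is the case $m=2$, $k=1$. Simulating each query of a learner gives the following.

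\begin{corollary}\label{cor:sq}
A class learnable in NS-SQ with complexity $T\geq2$ is learnable in UQ-SQ, and hence in UQ, with complexity $\poly(T,D(d))$, where $d=\lceil\ln(32T)/\ln(1/\rho)\rceil$. The accuracy is the same, and the failure probability grows by at most $2^{-T}$. For fixed $\rho$, the complexity is $(nb)^{O(\log T)}$.
\end{corollary}

For instance, let $b=2$, $T=\poly(n)$ and $1-\rho=\omega(\log n)/n$. Then $d=o(n)$ and $D(d)=2^{o(n)}$. Weakly learning parities in UQ-SQ has complexity $2^{\Omega(n)}$~\cite{BF+94}, so we recover~\cite[Theorem 1]{Ro06}.

The number of examples in Theorem~\ref{thm:sim} has no factor $2^m$. We can therefore treat an entire algorithm as one query.

\begin{corollary}\label{cor:test}
Fix $\rho$ and $c>0$. Consider any algorithm that accepts or rejects after seeing $m\geq2$ NS examples. Its acceptance probability can be estimated to within $1/10$, with probability $9/10$, from $(nb)^{O(\log m)}$ uniform examples. If the algorithm instead sees an RW trajectory with $m$ labels, at fixed times at least $cn$ apart, then $(nb)^{O(\log(nm))}$ uniform examples suffice.
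\end{corollary}
\begin{proof}
Let $\Gamma$ be the output of the algorithm, and append its coins to $\sigma$ and $W$. Apply Lemma~\ref{lem:disp} and Theorem~\ref{thm:sim} with $\tau=1/5$. For the walk, take $L=\lceil c^{-1}\ln(160nm)\rceil$, so that $1/\theta=\poly(nm)$.
\end{proof}

As an application, testing monotonicity on the Boolean cube, for a small enough constant distance parameter, needs $\exp(\Omega(\sqrt n))$ uniform examples~\cite[Theorem 1.1]{Bl24}. It therefore needs $\exp(\Omega(\sqrt n/\log n))$ labels in either setting of Corollary~\ref{cor:test}.

The corollary fails for the cyclic walk. With labels $n/2$ steps apart, the CRW supplies pairs that agree on a fixed half of the coordinates and are independent elsewhere. A constant number of such pairs distinguishes a random function of that half from a fully random function. With uniform examples one must wait for a collision on that half, which takes $\Omega(b^{n/4})$ examples.

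\section{Lower Bounds for Independent Examples}\label{sec:low}

We now show that the quasi-polynomial cost of removing noisy pairs is necessary. For Corollary~\ref{cor:sq}, this follows from known results. Let $b=2$, and let $f$ be a parity of $d=\lfloor\log_2n\rfloor$ variables. Then $\expec[f(x)f(y)(-1)^{x_i+y_i}]$ equals $\rho^{d-1}$ if $f$ depends on $x_i$, and $\rho^{d+1}$ otherwise. So these parities have polynomial complexity in NS-SQ, while their complexity in UQ-SQ is $n^{\Omega(\log n)}$~\cite{BF+94}.

The next bound applies to all algorithms that use uniform examples. It concerns the simplest second-order query, the noise stability $\stab(f)=\expec[f(x)f(y)]\in[0,1]$.

\begin{theorem}\label{thm:low}
Fix $\rho$. Let $n$ be large, $1\leq d\leq\sqrt n$ and $\tau=\rho^d/20$. An algorithm that estimates $\stab(f)$ to within $\tau$ with probability $2/3$, for every $f$, needs $(nb)^{\Omega(d)}$ uniform examples.
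\end{theorem}
\begin{proof}
Take the median of $O(\log(1/\tau))$ runs and truncate it to $[0,1]$. The expected output is then within $2\tau$ of $\stab(f)$ for every $f$. Let $Q$ be the total number of examples used.

Let $D'=\binom nd(b-1)^d$, and consider the kernels
\[
\kappa_0(x,y)=\ind\{x=y\},\qquad\kappa_1(x,y)=\frac1{D'}\sum_{|a|=d}\chi_a(x-y).
\]
Both are real and positive semidefinite, and equal $1$ on the diagonal. Let $f_i$ be the sign of a centered Gaussian process on $[b]^n$ with covariance $\kappa_i$. By Sheppard's formula,
\[
\expec[\stab(f_i)]=\frac2\pi\,\expec[\arcsin\kappa_i(x,y)],
\]
where $(x,y)$ is an NS pair. For $i=0$ this is $\prob[x=y]\leq((1+\rho)/2)^n\leq\rho^d/10$. For $i=1$, every power of $\kappa_1$ is a nonnegative combination of characters of $x-y$, and so has nonnegative expectation. The Taylor coefficients of $\arcsin$ are nonnegative, so $\expec[\stab(f_1)]\geq(2/\pi)\expec[\kappa_1]=(2/\pi)\rho^d$. The expected outputs on $f_0$ and $f_1$ thus differ by at least
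\[
(2/\pi-1/10)\rho^d-4\tau\geq\rho^d/3 .
\]

On the other hand, the total variation distance between centered Gaussian vectors with covariances $\Sigma$ and $I$ is at most $2\|\Sigma-I\|_F$. This is trivial if $\|\Sigma-I\|_F>1/2$. Otherwise it follows from Pinsker's inequality, because the relative entropy is $\frac12\sum_\mu(\mu-\ln(1+\mu))\leq\frac12\sum_\mu\mu^2$, where $\mu$ runs over the eigenvalues of $\Sigma-I$.

For independent uniform $x,x'$ we have $\expec[\kappa_i(x,x')^2]\leq1/D'$. So the covariance matrix at the $Q$ sample points satisfies $\expec\|\Sigma-I\|_F\leq Q/\sqrt{D'}$. In both cases, the labeled sample is therefore within $2Q/\sqrt{D'}$ of a sample with independent random labels. Hence $4Q/\sqrt{D'}\geq\rho^d/3$. The claim follows because $D'\geq((b-1)\sqrt n)^d$.
\end{proof}

Binary search reduces this estimation problem to $O(\log(1/\tau))$ threshold tests, each of which uses $O(\tau^{-2})$ NS examples. So the exponent $O(\log m)$ in Corollary~\ref{cor:test} also has the right order, for $\log m=O(\sqrt n)$.

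\section{Exponential Gap for General Learners}\label{sec:gap}

In this section, we show that Corollary~\ref{cor:sq} does not extend to all learners. Let $b=2$ and fix $\rho$. The two points of an NS example differ in each coordinate with probability $p=(1-\rho)/2$. With $H$ the binary entropy, put
\[
c_\rho=\frac{1-H(p)}{2}\in\Big(0,\frac12\Big).
\]
Pairs at distance $pn$ first appear in a uniform sample when its size is about $2^{c_\rho n}$.

We use two primitives, with security parameter $\lambda$. The first is an injective pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$, such as one built from a one-way permutation. The second is an indistinguishability obfuscator~\cite{BG+12,JLS21}. This is a randomized polynomial-time map that takes a circuit to an equivalent circuit, such that the outputs on two equivalent circuits of the same polynomial size are indistinguishable. The primitives are {\em subexponentially secure} if, for some $\alpha>0$ and all large $\lambda$, distinguishers of size $2^{\lambda^\alpha}$ have advantage at most $2^{-\lambda^\alpha}$.

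\begin{theorem}\label{thm:gap}
(i) Let $c>c_\rho$. A class that is $(\delta,\eps)$-learnable in time $\poly(n)$ in NS is $(\delta+o(1),\eps)$-learnable in UQ with $2^{cn}$ examples and time $2^{O(n)}$.

(ii) Suppose both primitives exist with subexponential security. Then there is a class of polynomial-size circuits that is learnable with zero error in NS in time $\poly(n,\log(1/\delta))$, and has the following property. For every $0<c<c_\rho$ and all large $n$, it cannot be $(1/3,1/10)$-learned in UQ with $2^{cn}$ examples, even in time $2^{n^2}$.
\end{theorem}

\begin{proof}[Proof of (i)]
Choose $c'\in(c_\rho,c)$. To simulate one NS example, draw $w$ from the binomial distribution with parameters $n,p$, and take two fresh lists of $Q=\lceil2^{c'n}\rceil$ uniform examples. A point of the first list and a point of the second are at distance $w$ with probability $\pi_w=\binom nw2^{-n}$, and these $Q^2$ events are pairwise independent. Except with probability $2^{-\Omega(n)}$ over $w$, we have $Q^2\pi_w\geq2^{\Omega(n)}$. By Chebyshev's inequality, such a pair then exists except with probability $2^{-\Omega(n)}$.

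Take the first such pair in the order of the indices. By invariance under the isometries of the cube, it is uniform among pairs at distance $w$. Let $S$ contain the coordinates where the two points differ, and each other coordinate independently with probability $p/(1-p)$. The result is within $2^{-\Omega(n)}$ of an NS example in total variation.
\end{proof}

For (ii), the target publishes an obfuscated program that checks labels, but only for someone who already holds many correctly labeled close pairs. The proof uses punctured programs~\cite{SW14} and a point-by-point hybrid argument as in~\cite{CL+15}. The use of a random string as a lock resembles~\cite{GKW17,WZ17}.

\begin{proof}[Proof of (ii)]
Let $\lambda=\poly(n)$ be a power of two with $\lambda\geq n$ and $\lambda^\alpha\geq n^3$. The construction of~\cite{GGM86} gives pseudorandom functions $F_K:\{0,1\}^n\to\{0,1\}^\lambda$ that are {\em puncturable} (see~\cite{SW14}). That is, for each $u$ one can compute a key $K\{u\}$ that evaluates $F_K$ everywhere except at $u$, and $F_K(u)$ is indistinguishable from uniform given $K\{u\}$. The full table of $F_K$ is also indistinguishable from uniform. The reductions to $G$ lose at most a factor $2^{O(n)}$. So in each use of a primitive below, a test of size $2^{O(n^2)}$ has advantage $O(2^{-n^2})$. Write $f_K(x)$ for the first bit of $F_K(x)$, read as a sign.

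\medskip\noindent{\em The class.}
Call $x,y$ {\em close} if their distance is between $1$ and $pn+n^{2/3}$. Let the {\em color} $\col(x)\in\{1,\ldots,\lambda\}$ be encoded by bits $2,\ldots,1+\log_2\lambda$ of $x$. For a function $g:\{0,1\}^n\to\{1,-1\}$ given by a circuit, the circuit $C[g]$ takes as input $\lambda$ labeled pairs of points. It accepts if, for every $i$, the $i$-th pair is close, both its points have color $i$, and both its labels agree with $g$. All circuits that we obfuscate are padded to a common polynomial size.

The class has one function $f$ for each key $K$ and each obfuscation $\Pi$ of $C[f_K]$. If $x_1=1$, then $f(x)=f_K(x)$. If $x_1=0$, then the next $O(\log n)$ bits of $x$ are an address in the padded description of $\Pi$, and $f(x)$ is the bit at that address.

\medskip\noindent{\em Learning from pairs.}
Polynomially many examples reveal every bit of $\Pi$. For each $i$, an NS pair has $x_1=y_1=1$ and $\col(x)=\col(y)=i$ with probability at least $(2\lambda)^{-2}$. It fails to be close with probability at most $(1-p)^n+\exp(-2n^{1/3})$. So polynomially many examples also give an input that $\Pi$ accepts.

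To compute $f_K(x)$ at any point $x$, let $y$ be $x$ with its last bit flipped. Substitute $(x,y)$ for the pair of color $\col(x)$ in the accepted input, and try its four labelings. Exactly one is accepted, the correct one. This gives a circuit equal to $f$.

\medskip\noindent{\em Hardness.}
Let $Q=\lfloor2^{cn}\rfloor$. The {\em real view} consists of $\Pi$, for a random key and random obfuscation, and of independent uniform points $z_0,\ldots,z_Q$ with labels $f_K(z_j)$. The {\em ideal view} consists of an obfuscation of a circuit that always rejects, and of independent uniform points with independent random labels. We claim that tests of size $2^{O(n^2)}$ distinguish the two views with advantage $2^{-\Omega(n)}$.

The claim implies the theorem. Given a view, use $\Pi$ and the labels to form examples of $f$ at $z_1,\ldots,z_Q$, and run the learner to get a hypothesis $h$. Let $Y$ be $h(z_0)$ times the label of $z_0$ if the first bit of $z_0$ is $1$, and let $Y=0$ otherwise. In the ideal view, $\expec[Y]=0$. In the real view, a $(1/3,1/10)$-learner gives $\expec[Y]\geq\frac23(\frac12-\frac15)-\frac13\cdot\frac12=\frac1{30}$. We prove the claim in four steps.

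\medskip\noindent{\em Step 1: confine the sample to a code.}
Let $q=\lceil cn\rceil+2$. For an independent key $J$, let $Z$ be the set of $x$ such that $F_J(x)$ begins with $n-q$ zeros. Call $Z$ {\em good} if it has at least $Q+1$ points and no close pair. Change the view by drawing $z_0,\ldots,z_Q$ uniformly without replacement from $Z$, aborting if $Z$ is not good.

Suppose first that $F_J$ is replaced by a truly random function. Then $\expec|Z|=2^q\geq2(Q+1)$, and the expected number of close pairs in $Z$ is at most
\[
2^n\cdot2^{(H(p)+o(1))n}\cdot2^{2(q-n)}=2^{(2c-2c_\rho+o(1))n}.
\]
By the inequalities of Chebyshev and Markov, $Z$ is good except with probability $2^{-\Omega(n)}$. Given only that $|Z|\geq Q+1$, a draw from $Z$ is a uniform tuple of distinct points. Independent points are distinct except with probability $(Q+1)^22^{-n}=2^{-\Omega(n)}$. So the view changes by $2^{-\Omega(n)}$ in total variation.

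The view can be generated from the table of $F_J$ in time $2^{O(n)}$, so the change is also undetectable with the pseudorandom $F_J$. From now on, fix $J$ with $Z$ good, and fix the distinct points $z_j\in Z$. Membership in $Z$ is decided by a circuit of polynomial size.

\medskip\noindent{\em Step 2: plant a lock outside the code.}
Draw a new key $K'$ and a uniform $s\in\{1,-1\}^\lambda$, and let
\[
g(x)=\begin{cases}f_K(x)&\text{if }x\in Z,\\ s_{\col(x)}f_{K'}(x)&\text{if }x\notin Z.\end{cases}
\]
We replace $\Pi$ by an obfuscation of $C[g]$ and leave the labels unchanged. To justify this, identify points with the integers $0,\ldots,2^n-1$. Let $g_u$ equal $g$ on points smaller than $u$, and $f_K$ elsewhere. If $u\in Z$, then $g_u=g_{u+1}$, and the obfuscations of $C[g_u]$ and $C[g_{u+1}]$ are indistinguishable.

If $u\notin Z$, let $C_{u,v}$ be the checking circuit that computes the common values of $g_u$ and $g_{u+1}$ away from $u$ from $J,s,K\{u\},K'\{u\}$, and uses the constant $v$ at $u$. It is equivalent to $C[g_u]$ when $v=f_K(u)$, and to $C[g_{u+1}]$ when $v=s_{\col(u)}f_{K'}(u)$. The labels in the view can be computed from $K\{u\}$, because $u\notin Z$. By puncturability, either choice of $v$ is therefore indistinguishable from an independent random sign. Summing over $u$, the total advantage in this step is $O(2^n2^{-n^2})$.

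\medskip\noindent{\em Step 3: hide the lock.}
For $w\in\{0,1\}^{2\lambda}$, define a circuit $C^*_w$ as follows. It checks closeness and colors as before, and checks the labels of points in $Z$ against $f_K$. Since $Z$ is good, the $i$-th pair has at least one point $x$ outside $Z$. The circuit sets $s'_i$ to be the label of $x$ times $f_{K'}(x)$. If both points are outside $Z$ and give different values, it rejects. Finally, it accepts if $G(s')=w$, where signs are read as bits.

Since $G$ is injective, $C^*_{G(s)}$ is equivalent to $C[g]$, and we may obfuscate it instead. The view now depends on $s$ only through $G(s)$, so we may replace $G(s)$ by a uniform string $w$.

\medskip\noindent{\em Step 4: remove the program.}
Except with probability $2^{-\lambda}$, the string $w$ is outside the range of $G$, and then $C^*_w$ rejects every input. So we may obfuscate a fixed rejecting circuit instead. The key $K$ now appears only in the labels of the distinct points $z_j$, and we may replace these by independent random signs. Undoing Step 1 gives the ideal view.
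\end{proof}

The constants in the exponents of Theorems~\ref{thm:sim} and~\ref{thm:low} do not match, and we have not tried to optimize them. We also do not know whether one-way functions alone give an exponential gap between NS and UQ.

\end{document}
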